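# Meeting times of coupled pseudo-marginal chains in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unbiased estimators of posterior expectations can be built from two pseudo-marginal chains that are coupled until they meet. The construction calls an existing likelihood estimator as a black box. We ask what this restriction costs when the dimension $d$ of the parameter is large. We consider random walk proposals, log-normal noise and any smooth strongly log-concave target. We prove that every Markovian black-box coupling with at most $M$ calls per iteration needs at least of order $\exp(cd/\sqrt M)$ iterations to meet. In particular, no coupling of the proposals avoids an exponential meeting time when the two estimates are drawn independently. Conversely, $M$ of order $d^2$ gives a polynomial meeting time, and so does a correlation of $1-c/d^2$ between the two log-estimates. Both thresholds are sharp up to logarithmic factors.

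## 1 Introduction

### 1.1 Context

Pseudo-marginal algorithms replace an intractable likelihood by an unbiased estimate inside a Metropolis–Hastings step (Andrieu and Roberts, 2009). Building on Glynn and Rhee (2014) and Jacob et al. (2020), Middleton et al. (2020) removed their burn-in bias by running two coupled chains until they meet. Their kernel shares one likelihood estimate when the two proposals coincide and draws independent estimates otherwise, so any existing particle filter can be plugged in. They suggest reflection couplings of the proposals for high-dimensional problems, and leave open the possible gain from correlating the estimates.

Later work gives sharper meeting time bounds for independent proposals (Deligiannidis et al., 2024) and efficiency bounds under contractivity (Papp and Power, 2026). For random walk proposals, the effect of dimension on couplings has been studied with exact likelihoods. Jacob et al. (2020) and O'Leary (2021) observed that reflection can reduce the growth of meeting times from exponential to nearly linear. Papp and Sherlock (2025) derived scaling limits. They identified the iterations at which exactly one chain accepts as the obstacle to contraction, and used gradients to synchronize the decisions.

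We ask whether any coupling can synchronize the decisions when it sees the likelihood only through a noisy black box. We show that this requires a number of calls per iteration that grows with the dimension, and we find that number up to logarithmic factors. Theorem 1 shows that reflection and gradient-based couplings with independent estimates have exponential meeting times, even for the standard Gaussian target. Theorem 2 shows that matching the estimates gives an exponential gain.

Some processes are known to admit no efficient Markovian coupling (Kumar and Ramesh, 2001; Banerjee and Kendall, 2016; Bou-Rabee et al., 2026). The obstruction here is different: a Markovian coupling with polynomial meeting time exists, but it cannot be simulated from few likelihood estimates. The closest work on this kind of access is the preprint *Sample-Only Coupling with a Retained Draw* (arXiv:2612.50499), which couples two discrete distributions from samples alone. It shows that matching two batches is optimal under a cap on the number of draws, and uses a first-return matching to read fewer draws on average. Propositions 2 and 3 below are one-step results of a similar kind. To our knowledge, the meeting time bounds are new.

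### 1.2 Coupled pseudo-marginal chains

Let $\pi\propto e^{-U}$ be the target on $\mathbb R^d$, and let $\pi_0$ be the initial distribution of the parameter.

**Assumption 1.** The function $U$ is $C^2$, with $\mu I\preceq\nabla^2U\preceq I$ for some $\mu>0$. Moreover $\pi_0\le e^{Bd}\pi$ for some $B\ge0$.

For example, a standard Gaussian centred at the mode is allowed, with $B=\frac12\log(1/\mu)$.

**Assumption 2.** A call to the estimator at $\theta$ returns $\exp\{-U(\theta)+\sigma G-\sigma^2/2\}$, where $G\sim\mathcal N(0,1)$ and $\sigma>0$.

This is the noise in the toy experiment of Middleton et al. (2020). It underlies the usual tuning rules (Doucet et al., 2015; Sherlock et al., 2015) and arises in the large-sample limit (Schmon et al., 2021).

We write a state as $z=(\theta,s)$, where $s$ is the value of $G$ in the stored estimate. Let $a(x)=1\wedge e^x$. The kernel $P$ with step size $h$ draws independent $\xi\sim\mathcal N(0,I)$ and $G\sim\mathcal N(0,1)$. It moves to $(\theta+h\xi,G)$ with probability
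$$\alpha=a(X-\sigma s+\sigma G),\qquad X=U(\theta)-U(\theta+h\xi).\tag{1}$$
Its invariant distribution is $\pi\otimes\mathcal N(\sigma,1)$.

A coupled kernel $\bar P$ is a Markov kernel on pairs of states whose two marginals are $P$. We draw $Z_0,\tilde Z_0$ independently from $\pi_0\otimes\mathcal N(0,1)$, draw $Z_1\sim P(Z_0,\cdot)$, and let $(Z_n,\tilde Z_{n-1})$ evolve under $\bar P$. The meeting time is
$$\tau=\inf\{n\ge1:Z_n=\tilde Z_{n-1}\}.$$
Each unbiased estimator of Middleton et al. (2020) takes at least $\tau$ iterations to compute. Tildes refer to the second chain throughout. We consider two classes of coupled kernels.

A *$\rho$-correlated coupling*, with $\rho\in[0,1]$, first draws $(\xi,\tilde\xi)$ from any coupling, which may depend on the states and on $U$. If the proposals coincide, it takes $G=\tilde G$. Otherwise, given the proposals, $(G,\tilde G)$ is standard bivariate Gaussian with correlation $\rho$. Given all these variables, the decisions follow any coupling of Bernoulli laws with parameters $\alpha$ and $\tilde\alpha$.

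A *black-box coupling* is any randomized algorithm that receives the two parameters and the two stored estimates, calls the estimator at adaptively chosen points, and returns two new states. Each call has fresh noise. The algorithm must terminate almost surely and have the correct marginals whenever the estimator is that of a bounded measurable perturbation of $U$. It need not consist of proposals and acceptance steps.

Algorithm 3 of Middleton et al. (2020) belongs to both classes, with $\rho=0$ and at most two calls.

### 1.3 Lower bounds on the meeting time

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, with $\sigma\le\sigma_0$ and $0<h\le\ell/\sqrt d$. Let $M\ge1$, and set*

* *(a) $p=\sigma\sqrt{1-\rho}$ if $\bar P$ is a $\rho$-correlated coupling;*
* *(b) $p=\sigma/\sqrt M$ if $\bar P$ is a black-box coupling that never makes more than $M$ calls;*
* *(c) $p=\sigma^2/M$ if $\bar P$ is a black-box coupling that, under $U$, makes at most $M$ calls in expectation from every pair of states.*

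*There are constants $c,C>0$, depending only on $(\ell,\sigma_0,B)$, such that*
$$\mathbb P(\tau\le n)\le Cn\,e^{-cpd}\qquad\text{for all }n\ge1.$$
*In particular $\mathbb E[\tau]\ge e^{cpd}/(4C)$.*

The serial algorithm is usually tuned with $h$ of order $d^{-1/2}$ and $\sigma$ of order one. Its diffusion limit then evolves on a time scale of order $d$ (Sherlock et al., 2015). With this tuning and independent estimates, part (a) gives a meeting time exponential in $d$. Smaller steps do not help.

A polynomial meeting time with independent estimates requires $\sigma=O(\log d/d)$. When $\sigma^2$ is inversely proportional to the number of particles, this multiplies that number by a factor of order at least $d^2/\log^2d$.

### 1.4 Conditions for exponential meeting times

Theorem 1 follows from two statements about the probability $q=q(z,\tilde z)$ that exactly one chain moves under $\bar P$. Let $K^2=8(B+2)$. We call a state *regular* if $|\nabla U(\theta)|\le K\sqrt d$. Let $\mathcal S$ be the set of pairs of regular states with $|\theta-\tilde\theta|\ge h\sqrt d$ and with at least one of $s,\tilde s$ in $[0,1]$.

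Both propositions use the conditions of Theorem 1 on $U$, $\pi_0$, $\sigma$ and $h$. Their constants depend only on $(\ell,\sigma_0,B)$.

**Proposition 1.** *Let $\bar P$ be any coupled kernel such that $q\ge p$ on $\mathcal S$, for some $p\in(0,1]$. Then $\mathbb P(\tau\le n)\le Cn\,e^{-cpd}$ for all $n\geq1$.*

The reason is geometric. When only one chain moves, its whole increment, of squared length about $h^2d$, enters the difference $\theta-\tilde\theta$. Only the component of an increment along this difference can bring the chains closer, and that component has size $h$. Appendix A.2 contains the proof.

**Proposition 2.** *There are $c>0$ and $d_0$ such that, for $d\ge d_0$ and in each case of Theorem 1, $q\ge cp$ on $\mathcal S$.*

For a black-box coupling, the difference between the two move indicators is an unbiased estimator of the difference between the two acceptance probabilities. Its second moment is $q$. An unbiased estimator based on few observations cannot be too accurate, so $q$ cannot be too small. Appendix A.3 makes this precise using completeness and a form of the sequential information inequality of Wolfowitz (1947).

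The two propositions give Theorem 1 for $d\ge d_0$. Enlarging $C$ covers the remaining dimensions.

## 2 Couplings with matched likelihood estimates

### 2.1 Coupled kernel

We now look for couplings that reach the thresholds in Theorem 1. For the proposals we use the reflection-maximal coupling (Eberle and Majka, 2019; Jacob et al., 2020), under which $\tilde\xi\sim\mathcal N(0,I)$. We write $\phi$ and $\Phi$ for the standard Gaussian density and distribution function.

> **Algorithm 1. Coupled kernel with matched estimates, given $(z,\tilde z)$.**
>
> 1. Write $\theta-\tilde\theta=re$, with $r\ge0$ and $|e|=1$. Draw $\xi\sim\mathcal N(0,I)$ and set $\xi_1=e\cdot\xi$.
> 2. With probability $1\wedge\{\phi(\xi_1+r/h)/\phi(\xi_1)\}$, set $\tilde\xi=\xi+(r/h)e$. Otherwise set $\tilde\xi=\xi-2\xi_1e$.
> 3. If the proposals coincide, draw one estimate for both. Otherwise draw two estimates from a coupling of their laws.
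> 4. Accept or reject each proposal according to (1), using one common uniform variable.

We say that step 3 has *mismatch* at most $\delta$ if, for all pairs of proposals,
$$\mathbb E\,|\sinh(2\sigma G)-\sinh(2\sigma\tilde G)|\le\delta.\tag{2}$$

### 2.2 Matching the estimates

The first way to implement step 3 is to correlate $G$ and $\tilde G$, which requires access to the estimator's random numbers. Two black-box implementations follow.

*Sorting.* Draw $N$ estimates at each proposal and sort the two lists. Return the two estimates of a common, uniformly chosen rank.

*Multiscale matching.* This is a dyadic scheme in the manner of Ajtai et al. (1984), evaluated only as far as needed. Fix $L\ge1$ and consider a list of $4^L$ estimates at each proposal. Using $U$, give each estimate the value $\sinh(2\sigma G)$.

1. At stage $j=0,\dots,L$, split the indices into consecutive blocks of length $2^{L+j}$, and split the real line into dyadic intervals of length $2^{j-L}$.
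2. For each block and interval, pair as many unmatched entries of the two lists as possible, in order of index.
3. After stage $L$, pair the remaining entries in order of index.
4. Return a uniformly chosen entry of the first list together with its partner.

If the chosen entry is matched at stage $j$, its partner is determined by the stage-$j$ block that contains it. We therefore choose the index first and generate its successive blocks until it is matched.

In both schemes, the index returned from each list is uniform and independent of the two lists. The marginals are thus correct for every target, and $P$ is unchanged.

### 2.3 Theoretical guarantees

**Theorem 2.** *Under Assumptions 1 and 2, there are $\varepsilon,C,d_0>0$, depending only on $(\mu,\sigma,B)$, with the following property. If $d\ge d_0$, $h=\varepsilon d^{-3/2}$ and the mismatch is at most $\varepsilon/d$, then Algorithm 1 satisfies*
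$$\mathbb P(\tau>Cd^3\log d)\le1/d.$$

**Proposition 3.** *The following hold, with $C$ depending only on $\sigma$.*

* *(a) Gaussian correlation $\rho$ gives mismatch at most $C\sqrt{1-\rho}$.*
* *(b) Sorting uses $2N$ calls and gives mismatch at most $C/\sqrt N$.*
* *(c) Multiscale matching uses at most $CL2^L$ calls in expectation and gives mismatch at most $CL2^{-L}$.*

These results are proved in Appendices A.4 and A.5. Theorem 1 covers the step size of Theorem 2, so the exponential and polynomial meeting times occur for the same kernel $P$.

For fixed $(\mu,\sigma,B,\ell)$, we obtain the following conditions for some step size $h\le\ell/\sqrt d$ and some coupling in each class to have a median meeting time polynomial in $d$.

| Class of couplings | Necessary | Sufficient |
|---|---|---|
| Correlation $\rho$ | $1-\rho=O(d^{-2}\log^2d)$ | $1-\rho\le cd^{-2}$ |
| Black box, at most $M$ calls | $M=\Omega(d^2/\log^2d)$ | $M\ge Cd^2$ |
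| Black box, $M$ calls in expectation | $M=\Omega(d/\log d)$ | $M\ge Cd\log^2d$ |

**Remark 1.** Sorting needs no knowledge of the target. Multiscale matching is valid for every target, but its guarantee holds for the function $U$ to which it is tuned. Its role is to show that the threshold in Theorem 1(c) is sharp up to logarithmic factors. We do not know whether a kernel that is not tuned to $U$ can reach that threshold.

## 3 Conclusion

The noise level that suits a single pseudo-marginal chain keeps two coupled chains apart in high dimension, unless their likelihood estimates are matched. No choice of proposal coupling replaces this matching. With a black-box estimator and a fixed budget, it takes about $d^2$ calls per iteration.

Our results concern log-normal noise and Markovian couplings. The bound $d^3\log d$ in Theorem 2 is a bound on a quantile, and we do not claim that its exponent is optimal. The exchange algorithm and block pseudo-marginal methods are not covered.

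## A Appendix

Unnumbered constants $c,C>0$ may change between occurrences. They depend only on $(\ell,\sigma_0,B)$ in A.1–A.3, on $(\mu,\sigma,B)$ in A.4, and on $\sigma$ in A.5.

A superscript $+$ denotes the value after one step from a fixed pair $(z,\tilde z)$. We write $\theta-\tilde\theta=re$ with $|e|=1$, and $\xi_1=e\cdot\xi$. Let $\theta^+=\theta+hJ$, $A=\mathbf 1\{J\ne0\}$ and $S=e\cdot(J-\tilde J)$. Then $q=\mathbb P(A\ne\tilde A)$, and
$$(r^+)^2=r^2+2hrS+h^2|J-\tilde J|^2,\qquad r^+\ge r-h|S|.\tag{3}$$

### A.1 Preliminary results

**Lemma 1.** *For every $n$, the probability that $Z_n$ is not regular is at most $e^{\sigma^2/2-d}$. The same holds for $\tilde Z_n$.*

*Proof.* Normalize so that $U(0)=\min U=0$. Smoothness gives $|\nabla U|^2\le2U$. Convexity gives $U(\theta/2)\le U(\theta)/2$, so $\pi(e^{U/2})\le2^d$. By Markov's inequality, the non-regular states have invariant mass at most $2^de^{-K^2d/4}$.

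The density of $Z_0$ with respect to the invariant distribution has $L^2$ norm at most $e^{Bd+\sigma^2/2}$, and this norm does not increase with $n$. The Cauchy–Schwarz inequality and $K^2=8(B+2)$ give the claim. ∎

Assumption 1 gives
$$-h\nabla U(\theta)\cdot\xi-h^2|\xi|^2/2\le X\le-h\nabla U(\theta)\cdot\xi.\tag{4}$$
Let $z$ be regular, so that $h|\nabla U(\theta)|\le K\ell$. The event $\{0\le h\nabla U(\theta)\cdot\xi\le2K\ell,\ |\xi|^2\le5d\}$ has probability at least $\Phi(2)-\frac12-\frac15$. With $x_0=2K\ell+5\ell^2/2$, this gives
$$\mathbb P(-x_0\le X\le0)\ge1/4.\tag{5}$$

Set $\omega(s)=1\wedge e^{-\sigma s}$ and $\bar\omega=\omega(s)+\omega(\tilde s)$. By (4), $\mathbb Ee^{2X}\le C$, so $\|\alpha\|_2\le C\omega(s)$. For any function $\Psi\ge0$ it follows that
$$\mathbb E[A\Psi(J)]=\mathbb E[\alpha\Psi(\xi)]\le C\omega(s)\|\Psi(\xi)\|_2.\tag{6}$$
By (5), there is also $c_1\in(0,1]$ such that
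$$\mathbb P(s^+\in[0,1])\ge c_1\omega(s).\tag{7}$$

**Lemma 2.** *For any coupled kernel and regular $z,\tilde z$, we have $|\mathbb ES|\le C(\sqrt{\bar\omega q}+\bar\omega hr)$.*

*Proof.* The mean of $S$ depends only on the marginals. We may therefore evaluate $\alpha$ and $\tilde\alpha$ at the same $(\xi,G)$, which gives
$$\mathbb ES=\mathbb E[\xi_1(\alpha-\tilde\alpha)],\qquad|\mathbb E[\alpha-\tilde\alpha]|\le q.$$
Write $(X-\sigma s)-(\tilde X-\sigma\tilde s)=m+Y$, with $m$ constant and $\mathbb EY=0$. The variable $Y$ is an $hr$-Lipschitz function of $\xi$, so Gaussian concentration gives $\|Y\|_4\le Chr$.

Let $\alpha^*=\alpha\vee\tilde\alpha$, and let $T$ be the projection of $\mathbb R$ onto $[-1,1]$. Since $\log a$ is nondecreasing and 1-Lipschitz,
$$\frac{(\alpha-\tilde\alpha)^2}{\alpha^*}\le(\alpha-\tilde\alpha)T(m+Y)\le(\alpha-\tilde\alpha)T(m)+\frac{(\alpha-\tilde\alpha)^2}{2\alpha^*}+\frac{\alpha^*Y^2}2.$$
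Taking expectations and using (6) gives $\mathbb E[(\alpha-\tilde\alpha)^2/\alpha^*]\le2q+C\bar\omega h^2r^2$. Also $\mathbb E[\alpha^*\xi_1^2]\le C\bar\omega$. The Cauchy–Schwarz inequality completes the proof. ∎

### A.2 Proof of Proposition 1

Let $\varepsilon\in(0,1/2]$ be a small constant, chosen below. By enlarging $C$ in the statement, we may assume that $pd\ge1$, $d\ge8$ and $e^{-d/32}\le\varepsilon^2/d$. Define
$$r_1=\varepsilon hd\sqrt p,\qquad F=e^{-r^2/(h^2d)},\qquad\nu=\mathbf 1\{s\notin[0,1]\}+\mathbf 1\{\tilde s\notin[0,1]\},$$
and $\mathcal V=F(1+\eta p\nu)$ with $\eta=1/72$. We bound $\mathbb E\mathcal V^+$ for regular states with $r\ge h\sqrt d$.

*Case $r\le r_1$.* Put $t=2r/(hd)$, so that $t\le2\varepsilon\sqrt p\le1$. Let $E=\{A\ne\tilde A,\ |J-\tilde J|^2\ge d/2\}$. By (3),
$$\frac{F^+}F\le W:=e^{-tS}\Big(1-\frac13\mathbf 1_E\Big)\le1-tS+t^2S^2e^{|S|}-\frac16\mathbf 1_E.$$
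The last step uses Taylor's formula and $e^{-tS}\ge(1-t^2S^2)/2$.

By (6) and the bound $\mathbb P(|\xi|^2<d/2)\le e^{-d/16}$,
$$\mathbb E[(|S|+S^2)e^{|S|}]\le C\bar\omega,\qquad\mathbb P(E)\ge q-C\bar\omega e^{-d/32}\ge q-C\varepsilon^2p\bar\omega.$$
Since $hr\le\varepsilon\ell^2\sqrt p$, Lemma 2 and Young's inequality give $t|\mathbb ES|\le q/12+C\varepsilon^2p\bar\omega$. Therefore
$$\mathbb EW\le1-q/12+C\varepsilon^2p\bar\omega,\qquad\mathbb E|W-1|\le q+C\varepsilon\bar\omega.$$

By (7), $\mathbb E[\nu^+-\nu]\le-c_1\bar\omega+4\cdot\mathbf 1\{\nu<2\}$. The hypothesis gives $p\mathbf 1\{\nu<2\}\le q$. Hence
$$\begin{aligned}\frac{\mathbb E\mathcal V^+-\mathcal V}F&\le(1+\eta p\nu)(\mathbb EW-1)+\eta p\big(\mathbb E[\nu^+-\nu]+2\mathbb E|W-1|\big)\\&\le-\frac q{12}+6\eta q+(C\varepsilon-\eta c_1)p\bar\omega.\end{aligned}$$
The right-hand side is nonpositive for small $\varepsilon$.

*Case $r>r_1$.* By (3), $r^+\ge r_1/2$ unless $|S|>r_1/(2h)$. By the Gaussian tail bound, the latter event has probability at most $4e^{-r_1^2/(32h^2)}$. Since $r_1^2=\varepsilon^2pd\cdot h^2d$ and $d\ge8$, we obtain $\mathbb E\mathcal V^+\le10e^{-\varepsilon^2pd/4}$.

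*Conclusion.* Let $\mathcal V_n$ be the value of $\mathcal V$ at $(Z_n,\tilde Z_{n-1})$. Since $\nabla^2U\preceq I$, the density $\pi$ is bounded by the maximum of the standard Gaussian density. A ball of radius $r_1\le\varepsilon\ell\sqrt d$ thus has $\pi_0$-mass at most $(e^{2B+1}\varepsilon^2\ell^2)^{d/2}$, which is at most $e^{-d}$ for small $\varepsilon$. As $\tilde Z_0$ is independent of $Z_1$,
$$\mathbb E\mathcal V_1\le2e^{-d}+2e^{-\varepsilon^2pd}.$$

Let $\tau'$ be the first time at which $r<h\sqrt d$ or one of the states is not regular. The two cases give
$$\mathbb E\mathcal V_{\tau'\wedge n}\le\mathbb E\mathcal V_1+10ne^{-\varepsilon^2pd/4}.$$
If $\tau\le n$ and all states up to time $n$ are regular, then $\mathcal V_{\tau'\wedge n}\ge e^{-1}$. Markov's inequality and Lemma 1 finish the proof. ∎

### A.3 Proof of Proposition 2

Fix a pair in $\mathcal S$. By symmetry we may assume $s\in[0,1]$. For $v\ge0$, let $\Delta_v(x)=a(x+\sigma v)-a(x-\sigma v)$. Then
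$$0\le\Delta_v\le2\sigma v,\qquad\Delta_v(x)\ge e^x(1-e^{-\sigma v})\ge c\sigma(v\wedge1)\quad\text{for }x\in[-x_0-2\sigma_0,0].\tag{8}$$
Each proposal crosses the hyperplane bisecting $\theta$ and $\tilde\theta$ with probability $\Phi(-r/(2h))\le e^{-d/8}$.

*Case (a).* The proposals differ with probability at least $1-2e^{-d/8}$. On that event, write
$$G=\lambda_+G_0+\lambda_-V,\qquad\tilde G=\lambda_+G_0-\lambda_-V,\qquad\lambda_\pm=\sqrt{(1\pm\rho)/2},$$
where $G_0,V$ are standard Gaussian, independent of each other and of the proposals. We have $q\ge\mathbb E|\alpha-\tilde\alpha|$, and $\tilde\alpha$ is nonincreasing in $V$. Thus
$$q\ge\mathbb E[(\alpha-\tilde\alpha)\operatorname{sign}V;\ \text{proposals differ}]\ge\tfrac12\mathbb E\big[\Delta_{\lambda_-|V|}(X-\sigma s+\sigma\lambda_+G_0);\ \text{proposals differ}\big].$$
Restrict the expectation to $X\in[-x_0,0]$ and $G_0\in[-1,0]$. Then (5) and (8) give $q\ge c\sigma\lambda_-$ for large $d$.

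*A statistical model for cases (b) and (c).* Let $\psi=1$ on the side of the hyperplane containing $\theta$, and $\psi=-1$ elsewhere. For $t\in\mathbb R$, run the algorithm with the estimator for $U-\sigma t\psi$. Keep its inputs, including the stored estimates, fixed.

The $i$th call, at a point $x_i$, returns
$$\exp\{-U(x_i)-\sigma^2/2+\sigma\psi(x_i)V_i\},\qquad V_i=t+\psi(x_i)G_i.$$
Since $x_i$ is chosen before $G_i$ is drawn, the $V_i$ are independent $\mathcal N(t,1)$ variables. Extend them to an infinite independent sequence.

The number $N$ of calls is a stopping time. The variable $D=A-\tilde A$ is a function of $V_1,\dots,V_N$ and the algorithm's own randomness, and this function does not depend on $t$. Moreover $q=\mathbb E_0|D|=\mathbb E_0D^2$.

Correctness of the marginals gives $\mathbb E_tD=\mathbb E_tk(V_1)$ for every $t$, where
$$k(v)=\mathbb E\,a\big(X-\sigma s+\sigma\psi(\theta+h\xi)v\big)-\mathbb E\,a\big(\tilde X-\sigma\tilde s+\sigma\psi(\tilde\theta+h\tilde\xi)v\big).$$
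For $v\ge0$, (5) and (8) give
$$\begin{aligned}k(v)-k(-v)&=\mathbb E[\psi(\theta+h\xi)\Delta_v(X-\sigma s)]-\mathbb E[\psi(\tilde\theta+h\tilde\xi)\Delta_v(\tilde X-\sigma\tilde s)]\\&\ge c\sigma(v\wedge1)-6\sigma ve^{-d/8}.\end{aligned}\tag{9}$$

*Case (b).* We may assume that $M\ge2$ is an integer. The sum $\Sigma=V_1+\dots+V_M$ is complete and sufficient for $t$. The bounded variable $D-k(V_1)$ has mean zero for every $t$, so $\mathbb E[D-k(V_1)\mid\Sigma]=0$. Hence
$$q\ge\mathbb E_0[D\operatorname{sign}\Sigma]=\mathbb E_0[k(V_1)\operatorname{sign}\Sigma]=\int_0^\infty\{k(v)-k(-v)\}\Big\{2\Phi\Big(\frac v{\sqrt{M-1}}\Big)-1\Big\}\phi(v)\,dv.$$
The second factor lies between $c(v\wedge1)/\sqrt M$ and $Cv/\sqrt M$. By (9), $q\ge c\sigma/\sqrt M$ for $d\ge d_0$, with $d_0$ independent of $M$.

*Case (c).* By (9), for large $d$,
$$\frac{\partial}{\partial t}\mathbb E_tD\Big|_{t=0}=\int_0^\infty v\{k(v)-k(-v)\}\phi(v)\,dv\ge c\sigma.$$
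Let $f_t$ be the density of the whole run, including the algorithm's own randomness. Its log-likelihood ratio is $\log(f_t/f_0)=t\sum_{i\le N}V_i-Nt^2/2$. Wald's identity gives
$$\int(\sqrt{f_t}-\sqrt{f_0})^2\le\mathrm{KL}(f_0\|f_t)=\frac{t^2\,\mathbb E_0N}2\le\frac{t^2M}2.$$
Factor $f_t-f_0=(\sqrt{f_t}-\sqrt{f_0})(\sqrt{f_t}+\sqrt{f_0})$. The Cauchy–Schwarz inequality then gives
$$(\mathbb E_tD-\mathbb E_0D)^2\le t^2M(\mathbb E_tD^2+\mathbb E_0D^2).$$
As $t\to0$, $f_t\to f_0$ in total variation, so $\mathbb E_tD^2\to q$. Dividing by $t^2$ yields $c^2\sigma^2\le2Mq$. ∎

### A.4 Proof of Theorem 2

Put $b=h\sqrt d=\varepsilon/d$, with $\varepsilon\le1$. Constants do not depend on $\varepsilon$ until it is fixed in Step 4, and $d$ is taken large. Define
$$f(r)=\sqrt{r+h}\,\mathbf 1\{r>0\},\qquad w(r)=\frac{b^2}{(r+b)^{3/2}},\qquad H(r)=h^2\{(r+b)^{-3/2}+(r+b)^{1/2}\}.$$
The use of a concave function with a jump at zero follows Eberle and Majka (2019). The weights $w$ and $H$ will account for the stored estimates.

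With $g(s)=\sigma s+2e^{2\sigma s}$, set
$$y=|s-\tilde s|,\qquad R=|g(s)-g(\tilde s)|,\qquad\chi_k=e^{k\sigma|s|}+e^{k\sigma|\tilde s|}.$$
Call a pair *good* if both states are regular and $|s|,|\tilde s|\le(\log d)/(12\sigma)$. For a good pair,
$$r\le C\sqrt d,\qquad\chi_3\le2d^{1/4},\qquad R\le Cd^{1/4}y.\tag{10}$$
Almost surely $r>0$ before $\tau$. Indeed, $r$ first vanishes only when both chains accept a common proposal, and they then share their estimate.

In Steps 1–3 we fix a good pair with $r>0$. Write $\mathbb E'$ and $\mathbb P'$ for conditioning on $(\xi,\tilde\xi)$, and set
$$\Xi=1+|\xi_1|+|\tilde\xi_1|+\frac{|\xi|^2+|\tilde\xi|^2}d+\frac{|X|+|\tilde X|}b.$$
By (4), each moment of $\Xi$ is bounded by a constant.

By (3), $r+b\le(r^++b)(1+\Xi/\sqrt d)$. Also $r^+\le r+b\Xi$ and $H\ge h^2$. It follows that
$$\frac{w(r^+)}{w(r)}\vee\frac{H(r^+)}{H(r)}\le1+\frac{C\Xi^2}{\sqrt d}.\tag{11}$$

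Since the mismatch is at most $b$, comparing derivatives in (2) gives
$$\mathbb E'|g(G)-g(\tilde G)|+\mathbb E'\big[(1\wedge|G-\tilde G|)(e^{2\sigma|G|}+e^{2\sigma|\tilde G|})\big]\le Cb.\tag{12}$$
The function $a$ is 1-Lipschitz and the uniform variable is shared, so
$$\mathbb P'(A\ne\tilde A)\le\sigma y+Cb\,\Xi.\tag{13}$$

**Step 1: the difference between the stored noises.** Let $Q$ be the kernel on $\mathbb R$ that moves from $s$ to $G$ with probability $a(\sigma G-\sigma s)$. Put $\bar a(x)=\mathbb E\,a(x+\sigma G)$, so that $\bar a\ge a/2$. Differentiation gives
$$g'(s)-(Qg)'(s)=g'(s)\bar a(-\sigma s)-\sigma\mathbb E\big[(g(s)-g(G))e^{\sigma(G-s)};\,G<s\big].$$
Since $xe^{-x}\le e^{-1}$, the term $\sigma s$ in $g$ contributes at least $\sigma\{\bar a(-\sigma s)-e^{-1}\Phi(s)\}$. The term $2e^{2\sigma s}$ contributes at least $2\sigma e^{2\sigma s}\bar a(-\sigma s)$. Treating $s\le0$ and $s>0$ separately, we get $g'-(Qg)'\ge\sigma/4$.

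Let $s^\circ,\tilde s^\circ$ be updates of $s,\tilde s$ under $Q$, both using $G$ and the uniform variable of Algorithm 1. These updates preserve order. If the larger state accepts, so does the smaller, and if only the smaller accepts, then $G$ is below the larger. Hence
$$\mathbb E'|g(s^\circ)-g(\tilde s^\circ)|=|Qg(s)-Qg(\tilde s)|\le R-\sigma y/4.$$

Given the proposals and the estimates, the decisions defining $\tilde s^+$ and $\tilde s^\circ$ differ with probability at most $|\tilde X|+(1\wedge\sigma|G-\tilde G|)$. When they differ,
$$|g(\tilde s^+)-g(\tilde s^\circ)|\le|g(\tilde s)|+|g(G)|+|g(\tilde G)|.$$
When they agree, this difference is at most $|g(G)-g(\tilde G)|$. By (12), $\mathbb E'|g(\tilde s^+)-g(\tilde s^\circ)|\le Cb\,\Xi\chi_2$. The same bound holds for the first chain. Thus
$$\mathbb E'R^+\le R-\sigma y/4+Cb\,\Xi\chi_2.$$
Combining this with (10) and (11) gives, for large $d$,
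$$\mathbb E[w(r^+)R^+]\le w(r)\{R-\sigma y/8+Cb\chi_2\}.\tag{14}$$

**Step 2: the size of the stored noises.** The first chain accepts with probability $\mathbb E\,\bar a(X-\sigma s)\ge ce^{-\sigma|s|}$, and similarly for the second. Hence $\mathbb E\chi_3^+\le\chi_3-c\chi_2+C$. Also $\mathbb E'\chi_3^+\le\chi_3+C$. By (10) and (11),
$$\mathbb E[H(r^+)\chi_3^+]\le H(r)(\chi_3-c\chi_2+C).$$
There are therefore constants $s_0,c_2,C_2$ such that, with $\iota=\mathbf 1\{|s|,|\tilde s|\le s_0\}$,
$$\mathbb E[H(r^+)\chi_3^+]\le H(r)\{\chi_3-c_2\chi_2+C_2\iota\}.\tag{15}$$

**Step 3: the distance between the parameters.** Write
$$f(r^+)=f(r)+f'(r)hS+\Gamma.$$

We first bound the linear term. The function $\bar a'$ is positive and Lipschitz. Gaussian integration by parts gives
$$\mathbb E[A\xi_1]=-h\,\mathbb E\big[e\cdot\nabla U(\theta+h\xi)\,\bar a'(X-\sigma s)\big].$$
The same identity holds for the second chain, and we evaluate both right-hand sides at the same $\xi$. We have
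$$e\cdot\{\nabla U(\theta+h\xi)-\nabla U(\tilde\theta+h\xi)\}\ge\mu r.$$
Moreover, $|\nabla U(\tilde\theta+h\xi)|$ has $L^2$ norm at most $C\sqrt d$, and $\|X\|_2+\|\tilde X\|_2\le Cb$. Subtracting the two identities gives
$$\mathbb ES\le-chr\iota+Ch\sqrt d\,(y+b).$$
By (10), $(r+b)^3\le Cd(r+h)$, so $f'(r)h^2\sqrt d\le Cw(r)$. Thus
$$f'(r)h\,\mathbb ES\le-ch^2r(r+h)^{-1/2}\iota+Cw(r)(y+b).\tag{16}$$

We now bound $\Gamma$. If both chains reject, then $\Gamma=0$.

If exactly one chain accepts, then $\Gamma\le Cw(r)\Xi$. For $r\ge b$, this follows from concavity and (3), which give $\Gamma\le f'(r)b^2\Xi/(2r)$. For $r<b$, it follows from $\Gamma\le f(r^+)+\sqrt h\,|S|\le C\sqrt b\,\Xi$ and $w(r)\ge c\sqrt b$. By (13), this event contributes at most $Cw(r)(y+b)$ to $\mathbb E\Gamma$.

If both chains accept, then $r^+=r+hS$, because reflection occurs only when $\xi_1>-r/(2h)$. Concavity gives $\Gamma\le0$. In fact $\Gamma\le-ch^2(r+h)^{-3/2}$ when the proposals lie in the following event, which has probability at least $c$.

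* For $r\ge h$, take the event that $\xi_1\in[1,2]$ and reflection occurs. Then $hS\in[2h,4h]$, and the bound follows from Taylor's formula.
* For $r<h$, take the event that the proposals coincide. Then $\Gamma=rf'(r)-f(r)\le-\frac12\sqrt{r+h}$.

For large $d$, this event keeps probability at least $c$ after intersection with $\{|X|+|\tilde X|\le1\}$. If $\iota=1$, both chains then accept with conditional probability at least
$$\mathbb P'(G,\tilde G\ge-1)\,e^{-1-\sigma(1+s_0)}\ge\{1-2\Phi(-1)\}\,e^{-1-\sigma(1+s_0)}.$$

Finally, $h^2\{(r+h)^{-3/2}+r(r+h)^{-1/2}\}\ge cH(r)$. Adding these contributions to (16), we obtain constants $c_3,C_3$ such that
$$\mathbb Ef(r^+)\le f(r)-c_3H(r)\iota+C_3w(r)(y+b).\tag{17}$$

**Step 4: contraction.** Define
$$\mathcal W=f(r)+\frac{8(C_3+1)}\sigma\,w(r)R+\frac{c_3}{C_2}H(r)\chi_3.$$
Since $b^3=\varepsilon h^2$, we have $bw\le\varepsilon H$. Combining (14), (15) and (17) gives
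$$\mathbb E\mathcal W^+\le\mathcal W-w(r)y-\Big(\frac{c_2c_3}{C_2}-C\varepsilon\Big)H(r)\chi_2.$$
Fix $\varepsilon$ so that the bracket is positive. By (10) and $f\le h^{-2}H$, we have $\mathcal W\le Ch^{-2}\{w(r)y+H(r)\}$. Therefore
$$\mathbb E\mathcal W^+\le(1-ch^2)\mathcal W$$
at every good pair with $r>0$. At such pairs, $\sqrt h\le\mathcal W\le Cd^{1/4}$.

Each stored noise up to time $n$ is one of at most $2n+2$ standard Gaussian variables. Iterate the contraction until the chains meet or leave the good set, and bound the probability of leaving by Lemma 1 and a union bound. This gives
$$\mathbb P(\tau>n)\le Cd^{1/4}h^{-1/2}(1-ch^2)^{n-1}+Cn\big(e^{-d}+e^{-c\log^2d}\big).$$
Take $n=\lfloor C'd^3\log d\rfloor$ with $C'$ large. The right-hand side is then at most $1/d$ for large $d$. ∎

### A.5 Proof of Proposition 3

*(a)* The mean value theorem and the Cauchy–Schwarz inequality bound the mismatch by $C\|G-\tilde G\|_2=C\sqrt{2(1-\rho)}$.

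*(b)* Let $F$ be the distribution function of $\sinh(2\sigma G)$, and let $F_N,\tilde F_N$ be its empirical versions for the two lists. Sorting the estimates also sorts these values. The mismatch is therefore
$$\mathbb E\int|F_N-\tilde F_N|\le\sqrt{2/N}\int\sqrt{F(1-F)}.$$
The last integral is finite because $\sinh(2\sigma G)$ has moments of all orders.

*(c)* Fix a stage $j$. Let $p_k$ be the mass under $F$ of the interval with left endpoint $x_k=k2^{j-L}$, for $k\in\mathbb Z$.

The blocks and intervals are nested. After stage $j$, the number of unmatched entries in a given block and interval is thus the absolute difference of two independent $\mathrm{Binomial}(2^{L+j},p_k)$ counts. So the probability that the chosen entry lies in interval $k$ and is still unmatched is at most $\sqrt{2p_k2^{-L-j}}$. The same bound holds for its partner.

By the Cauchy–Schwarz inequality,
$$\sum_k\sqrt{p_k}\le\Big(\sum_kp_k(1+x_k^2)\Big)^{1/2}\Big(\sum_k\frac1{1+x_k^2}\Big)^{1/2}\le C2^{(L-j)/2}.$$
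The chosen entry is therefore unmatched after stage $j$ with probability at most $C2^{-j}$. After changing $C$, the same bound holds for the probability that it reaches stage $j$.

Stage $j$ needs at most $2^{L+j+1}$ calls, and it pairs values that differ by at most $2^{j-L}$. Summing over $j$ gives at most $CL2^L$ expected calls, and a contribution of at most $CL2^{-L}$ to the mismatch.

The intervals at stage $L$ have length one. The entries still unmatched after that stage contribute at most
$$2\sum_k(|k|+1)\sqrt{2p_k4^{-L}}\le C2^{-L}$$
to the mismatch, which completes the proof. ∎
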